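# The Limits of Automatic Rank Learning: A Sharp Threshold for Two-Level LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-level LoRA personalizes a pretrained model with one common low-rank adapter and a smaller adapter for each client. It was proposed as a way to learn the clients' ranks from their data. We determine when an efficient algorithm can do this in the multivariate regression model used to motivate the method. The answer depends on a single number, the *overlap* $\theta\in[0,2]$ of the column and row spaces of the client adapters.

If $\theta<1$, a deterministic polynomial-time algorithm recovers all adapters and their ranks exactly. It has no hyperparameters and needs no assumption on singular values. Under a spectral form of the same condition, a federated gradient method converges linearly and tolerates noise.

Immediately above the threshold, the guarantee drops to that of a trivial method. Using one client's update as the common adapter is always within a factor of two of the optimal client rank. For every $\varepsilon>0$, achieving a factor $2-\varepsilon$ is NP-hard under randomized reductions, even when $\theta\le 1+\varepsilon$ and the common rank is unrestricted. The hardness follows from a new reduction from vertex cover, combined with the recent Unique Games Theorem.

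## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen weight matrix $W_0$ by adding a low-rank product (Hu et al., 2021). In federated learning, different clients need different ranks, and these ranks are unknown. HETLoRA assigns ranks in advance and then prunes them (Cho et al., 2024). PF2LoRA (Hao et al., 2025) instead gives client $k$ the weights

$$W_0+BA+D_kC_k,$$

where $BA$ is common to all clients and has rank at most $r$, and $D_kC_k$ is private and has rank at most $\tilde r$. Training is meant to find the right rank for every client.

Hao et al. support this idea with experiments, a two-client regression example, and a stationarity bound for one client with a strongly convex lower-level problem. These results leave the central question open. Suppose the clients' ideal updates really are a common matrix plus private matrices of small rank. Can an efficient algorithm find this decomposition? If it cannot, how much extra client rank does it need?

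The difficulty is that the common adapter must be separated from the private ones while all ranks are unknown. We answer both questions, with the following contributions.

- **Exact rank learning below a threshold.** If the client adapters have overlap $\theta<1$, the true decomposition uniquely minimizes the mean client rank and can be computed by solving linear systems (Theorem 6.1). At $\theta=1$ the ranks need not be identifiable.
- **A stable federated method.** If the spectral overlap is below one, a gradient method converges at a dimension-free linear rate. It identifies all ranks from noisy local estimates, provided the nonzero singular values are large enough compared with the noise (Theorem 6.2).
- **The price of efficient training is exactly two.** With client rank $2\tilde r$, the two-level objective is easy to approximate. With client rank $(2-\varepsilon)\tilde r$, it is NP-hard to reach small loss, even when rank $\tilde r$ admits zero loss (Theorem 6.3).
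- **The transition is a jump.** Beating the factor two is already NP-hard for $\theta\le1+\varepsilon$ (Theorem 6.4). The best efficient rank guarantee therefore jumps from a factor of one to a factor of two at $\theta=1$.

## 2 Related Work

**Shared and client-specific adapters.** The closest learning result is by Block et al. (2024), who study a common matrix plus symmetric low-rank perturbations of one known rank. Under a linear independence condition, they prove uniqueness of the global minimizer for at least three tasks and a benign landscape for two tasks. We allow asymmetric perturbations with unknown and unequal ranks, and give efficient recovery for any number of clients up to a sharp threshold. He et al. (2026) recover a row space shared by the client adapters. That is a different target, and their additive decomposition need not be identifiable.

**Medians in the rank metric.** Minimizing the mean client rank is the median problem for the metric $\operatorname{rank}(X-Y)$. Zanetti et al. (2013) studied this problem for three matrices. The factor-two guarantee for the best input point is folklore in every metric. To our knowledge, no matching lower bound was known for the rank metric. Hardness results for rank-metric decoding (Gaborit & Zémor, 2016) take a linear code as part of the input, whereas our unknown matrix is unconstrained.

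**Robust subspace recovery.** The graph $\{(x,Sx)\}$ of a good common adapter is a subspace that has large intersections with the clients' graphs. Our threshold is thus an analogue of the inlier threshold for subspace recovery from points (Hardt & Moitra, 2013; Lerman & Zhang, 2026). The hardness result of Hardt and Moitra rests on small-set expansion and does not give an approximation threshold for ranks. In this subspace formulation, algorithms for noncommutative rank (Ivanyos et al., 2018) offer another route to exact recovery. We give a direct one.

**Techniques.** Algorithm 1 is modeled on the decoder of Welch & Berlekamp (1986), and its analysis uses the Wronskian argument of Guruswami & Kopparty (2016). Algorithm 2 uses the log-determinant surrogate for rank (Fazel et al., 2003; Mohan & Fazel, 2012). Our reductions use the link between matchings and random determinants (Lovász, 1979) and a discrete form of the variational principle of Ekeland (1974).

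## 3 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\sigma_i$ for the $i$-th largest singular value, and $\Pi_U$ for the orthogonal projector onto $U$. Inputs are rational in all complexity statements.

**Two-level LoRA.** There are $M$ clients. Client $k$ has data $y=(W_0+W_k)x+\xi$, with isotropic inputs, independent centered noise, and target update $W_k\in\mathbb R^{m\times n}$. Its excess risk is $\|W_k-BA-D_kC_k\|_F^2$. Put $S=BA$. Minimizing over the client adapters turns the bilevel problem of Hao et al. into

$$\min_{\operatorname{rank}S\le r}\Phi_{\tilde r}(S),\qquad \Phi_{\tilde r}(S)=\frac1M\sum_{k=1}^M\sum_{i>\tilde r}\sigma_i(W_k-S)^2. \tag{1}$$

The mean client rank needed for an exact fit with common adapter $S$ is

$$\rho(S)=\frac1M\sum_{k=1}^M\operatorname{rank}(W_k-S).$$

**Overlap.** For subspaces $U_1,\dots,U_M$ of one space, define

$$\omega(U_1,\dots,U_M)=\max_{L\ne0}\frac1M\sum_{k=1}^M\frac{\dim(L\cap U_k)}{\dim L},$$

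where $L$ ranges over subspaces. With $P_k=W_k-S$, the *overlap* and the *spectral overlap* of $S$ are

$$\theta(S)=\omega(\operatorname{col}P_1,\dots,\operatorname{col}P_M)+\omega(\operatorname{row}P_1,\dots,\operatorname{row}P_M),$$

$$\lambda(S)=\Big\|\frac1M\sum_k\Pi_{\operatorname{col}P_k}\Big\|+\Big\|\frac1M\sum_k\Pi_{\operatorname{row}P_k}\Big\|.$$

Since $\dim(L\cap U)\le\operatorname{tr}(\Pi_L\Pi_U)$, we have $\theta\le\lambda$. Neither quantity depends on the sizes of the nonzero singular values. Moreover, $\theta$ is unchanged by invertible changes of the input and output coordinates.

**Vertex cover.** Let $\nu(\Gamma)$ be the size of a minimum vertex cover of a graph $\Gamma$. Our lower bounds start from the following result.

**Theorem 3.1** (Austrin et al., 2011; OpenAI, 2026). *For every sufficiently small $\delta>0$ there is $\Delta$ such that the following is NP-hard under randomized reductions. Given a graph with $d$ vertices and maximum degree at most $\Delta$, distinguish $\nu\le(\frac12+\delta)d$ from $\nu\ge(1-\delta)d$.*

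Austrin et al., building on Khot & Regev (2008), derive this statement from the Unique Games Conjecture. That conjecture is proved in the preprint OpenAI (2026). Without the preprint, our lower bounds hold under the conjecture.

## 4 Two Algorithms for Two-Level Adaptation

Neither algorithm receives a rank as input. The first works with exact targets.

> **Algorithm 1: Exact rank learning**
>
> **Input:** $W_1,\dots,W_M$. Set $q=Mmn(m+n+1)$.
>
> 1. For $p=0,1,\dots,Mq$, look for an $n\times n$ polynomial matrix $X(z)=z^pI+(\text{lower terms})$ and an $m\times n$ polynomial matrix $Y(z)$ of degree at most $p$ such that
> $$Y(z)\equiv W_kX(z)\pmod{(z-k)^q},\qquad k=1,\dots,M. \tag{2}$$
> 2. At the first $p$ with a solution, let $S$ be the coefficient of $z^p$ in $Y$.
> 3. Return rank factorizations $S=BA$ and $W_k-S=D_kC_k$.

The second works with arbitrary local estimates $\widehat W_k$ of the targets.

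> **Algorithm 2: Stable federated rank learning**
>
> **Input:** an overlap bound $\bar\lambda<1$, a noise bound $\eta$, a radius $\tau_0>0$, and a number of rounds $T$. Set $S_0=0$.
>
> 1. For $t=0,\dots,T-1$:
>    - Client $k$ forms $R_k=\widehat W_k-S_t$ and sends $Z_k=R_k(I+\tau_t^{-2}R_k^\top R_k)^{-1}$.
>    - The server sets $S_{t+1}=S_t+\frac1M\sum_kZ_k$ and $\tau_{t+1}=\frac{1+\bar\lambda}2\tau_t+\eta$.
> 2. Obtain $BA$ from $S_T$, and $D_kC_k$ from $\widehat W_k-S_T$, by keeping only the singular values larger than $\tau_T+\eta$.

**Algorithm Design.** System (2) is linear in the coefficients of $X$ and $Y$. The matrix $X$ acts as an error locator: near $z=k$ it maps into the kernel of client $k$'s adapter. Only the common adapter then remains in the equations.

Each round of Algorithm 2 is a gradient step on
$$\frac{\tau_t^2}{2M}\sum_k\log\det(I+\tau_t^{-2}R_k^\top R_k).$$
Residual directions much larger than $\tau_t$ are treated as private and barely affect the server. Smaller directions are averaged. As $\tau_t$ falls, weaker private directions are separated from the common adapter.

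## 5 Automatic Rank Learning

The following examples explain the condition $\theta<1$.

**Scalars.** If $m=n=1$, then $\theta(S)$ is twice the fraction of clients with $W_k\ne S$. So $\theta(S)<1$ says that $S$ is a strict majority value. For matrices, the condition can hold even when no client agrees with $S$ in any entry.

**Independent adapters.** If the column spaces are linearly independent, and so are the row spaces, then $\theta\le2/M$. Three clients suffice, whatever their ranks.

**Many random adapters.** Let the column and row spaces be uniformly distributed and independent across clients, with mean rank $\bar r$. Taking $L$ to be the whole space gives a lower bound on $\theta$. The matrix Hoeffding inequality (Tropp, 2012) gives an upper bound on $\lambda$. With high probability,

$$\frac{\bar r}m+\frac{\bar r}n\le\theta\le\lambda\le\frac{\bar r}m+\frac{\bar r}n+O\Big(\sqrt{\log(m+n)/M}\Big).$$

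For square matrices and many clients, the mean rank can therefore approach half the dimension. Replacing a fraction $\alpha$ of the clients by arbitrary ones raises either overlap by at most $2\alpha$.

**Two clients.** Take the scalars $W_1=0$ and $W_2=1$. Both $S=0$ and $S=1$ have $\theta=\lambda=1$, but they give the client ranks $(0,1)$ and $(1,0)$. No method can tell which is the ground truth. Hence strict inequality is necessary in the recovery theorems below.

## 6 Theoretical Guarantees

We write the ground truth as $W_k=S^*+P_k^*$. All proofs are in the appendices.

**Theorem 6.1 (Exact rank learning).** *Suppose $\theta(S^*)<1$. Then every matrix $S$ satisfies*
$$\rho(S)\ge\rho(S^*)+(1-\theta(S^*))\operatorname{rank}(S-S^*).$$
*Algorithm 1 runs in deterministic polynomial time and returns $BA=S^*$ and $D_kC_k=P_k^*$ for every $k$.*

**Remark.** The common adapter may have any rank, and the algorithm does not need to know $\theta$. Its output has zero loss in (1) whenever the budgets $r,\tilde r$ accommodate the ground truth.

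**Theorem 6.2 (Stable rank learning).** *Suppose $\lambda(S^*)\le\bar\lambda<1$, $\|S^*\|\le\tau_0$, and $\|\widehat W_k-W_k\|\le\eta$ for all $k$. Then Algorithm 2 satisfies*
$$\|S_t-S^*\|\le\tau_t\le\Big(\frac{1+\bar\lambda}2\Big)^t\tau_0+\frac{2\eta}{1-\bar\lambda}.$$
*No returned adapter has larger rank than the corresponding true adapter. The two ranks are equal if the nonzero singular values of the true adapter exceed $2(\tau_T+\eta)$.*

**Remark.** The errors may be adversarial, and the local estimates may come from any model or training procedure. In Gaussian regression with noise level $\sigma$ and $N\gtrsim n+\log M$ samples per client, least squares gives $\eta=O(\sigma\sqrt{(m+n+\log M)/N})$ with high probability.

We now drop the overlap assumption.

**Theorem 6.3 (The price of efficient training).**

*(a) For every $S^*$, we have $\min_l\rho(W_l)\le2\rho(S^*)$. If $S_l$ is a best rank-$(r+\tilde r)$ approximation of $W_l$, then*
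$$\min_l\Phi_{2\tilde r}(S_l)\le6\inf_{\operatorname{rank}S\le r}\Phi_{\tilde r}(S).$$

*(b) For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following is NP-hard under randomized reductions. Given an integer $\tilde r\ge1$ and $d\times d$ matrices $W_k$ with $\|W_k\|\le1$, distinguish between two cases.*

- *YES: some diagonal $0/1$ matrix $S^*$ of rank at most $\tilde r$ has $\Phi_{\tilde r}(S^*)=0$.*
- *NO: every real matrix $S$, of any rank, satisfies*
$$\rho(S)>(2-\varepsilon)\tilde r\qquad\text{and}\qquad\Phi_{(2-\varepsilon)\tilde r}(S)\ge d\,(2+\|S\|)^{-c}.$$

**Remark.** Part (b) does not depend on exponentially small singular values. The loss with no adaptation is at most $d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, any efficient method with a common adapter of bounded norm and client rank $(2-\varepsilon)\tilde r$ leaves a constant fraction of that loss on some YES instances. This applies to every optimizer for (1), even one that is given all the targets.

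**Theorem 6.4 (Hardness at the threshold).** *For every $\varepsilon\in(0,1)$, the following is NP-hard under randomized reductions. Given an integer $\tilde r\ge1$ and square matrices $W_k$, distinguish between two cases.*

- *YES: some $S^*$ has $\theta(S^*)\le1+\varepsilon$, $\operatorname{rank}S^*\le\tilde r$, and $\operatorname{rank}(W_k-S^*)\le\tilde r$ for all $k$.*
- *NO: every real matrix $S$ has $\rho(S)>(2-\varepsilon)\tilde r$.*

**Remark.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider ground truths with overlap at most $\theta_0$. By Theorems 6.1, 6.3(a) and 6.4, the best ratio of learned to true mean client rank that a polynomial-time algorithm can guarantee is

$$\begin{cases}1,&\theta_0<1,\\[2pt]2,&\theta_0>1.\end{cases}$$

Padding the hard instances with zero rows and columns preserves the overlap and the rank bounds. So the result also holds when all ranks are at most an arbitrarily small fixed power of the layer width.

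## 7 Conclusion

Automatic rank learning for two-level LoRA has a sharp threshold at overlap one. Below it, all adapters and ranks can be recovered efficiently. Above it, no efficient method has a better worst-case factor than copying one client's update.

Several questions remain open. We do not determine the approximability at $\theta=1$ exactly, or for a fixed number of clients. Theorem 6.4 concerns $\theta$, and for $\lambda$ we show sharpness only through non-identifiability. Finally, Algorithm 2 exchanges full matrices, and a version with low-rank messages would be useful.

## Impact Statement

This work is theoretical. Its lower bounds concern worst-case instances and do not predict how two-level LoRA performs on a particular dataset.

## A Proof of Theorem 6.1

### A.1 Basic Lemmas

**Lemma A.1** (Marsaglia & Styan, 1974). *For matrices $P,H$ of the same size,*
$$\operatorname{rank}(P+H)\ge\operatorname{rank}P+\operatorname{rank}H-\dim(\operatorname{col}P\cap\operatorname{col}H)-\dim(\operatorname{row}P\cap\operatorname{row}H).$$

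*Proof.* Take rank factorizations $P=B_1A_1$ and $H=B_2A_2$. Apply Sylvester's rank inequality to $P+H=[B_1\ B_2]\begin{bmatrix}A_1\\A_2\end{bmatrix}$. ∎

In the next two lemmas, $U_1,\dots,U_M$ are subspaces of $\mathbb R^d$, $\omega=\omega(U_1,\dots,U_M)$, and $q\ge d$.

**Lemma A.2 (Degree bound).** *Let $R\in\mathbb R^d[z]$ be nonzero, with $R^{(i)}(k)\in U_k$ for all $k$ and all $0\le i<q$. Then $\deg R\ge(1-\omega)M(q-d)$.*

*Proof.* Let $L$ be the span of the coefficients of $R$, and let $\ell=\dim L$. In any basis of $L$, the $\ell$ coordinates of $R$ are linearly independent polynomials. Their Wronskian $w$ is therefore nonzero, and $\deg w\le\ell\deg R$. A change of basis multiplies $w$ by a nonzero constant.

Fix $k$ and extend a basis of $L\cap U_k$ to a basis of $L$. We have $R^{(i)}(k)\in L\cap U_k$ for $i<q$, so the last $\ell-\dim(L\cap U_k)$ coordinates vanish to order at least $q$ at $k$. Their derivatives of order less than $\ell$ vanish to order at least $q-d$. Counting the zeros of $w$ gives
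$$\ell\deg R\ge(q-d)\sum_k\big(\ell-\dim(L\cap U_k)\big)\ge(q-d)M\ell(1-\omega).\qquad∎$$

**Lemma A.3 (Interpolation).** *For every integer $p\ge M(\omega q+d)$, the map*
$$\mathcal T(x)=\big(\Pi_{U_k}x^{(i)}(k)/i!\big)_{1\le k\le M,\ 0\le i<q}$$
*sends the polynomials $x\in\mathbb R^d[z]$ of degree less than $p$ onto $\bigoplus_kU_k^q$.*

*Proof.* Suppose not. Then there are vectors $v_{k,i}\in U_k$, not all zero, with $\sum_{k,i}\langle v_{k,i},x^{(i)}(k)/i!\rangle=0$ whenever $\deg x<p$. Define the nonzero rational function
$$\phi(z)=\sum_{k,i}v_{k,i}(z-k)^{-i-1}.$$
The vanishing sum is the sum of the finite residues of $\langle\phi,x\rangle$. It equals the coefficient of $z^{-1}$ in the expansion of $\langle\phi,x\rangle$ at infinity. Taking $x=z^je_l$ for all $j<p$ and all $l$ shows that $\phi=O(z^{-p-1})$.

Hence $R=\phi\prod_k(z-k)^q$ is a nonzero polynomial of degree at most $Mq-p-1$. Modulo $(z-k)^q$, only the terms containing the vectors $v_{k,i}$ remain. So $R^{(i)}(k)\in U_k$ for $i<q$. Lemma A.2 now gives
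$$Mq-p-1\ge(1-\omega)M(q-d)\ge Mq-M(\omega q+d)\ge Mq-p,$$
a contradiction. ∎

### A.2 Proof

Let $a$ and $b$ be the column and row terms of $\theta(S^*)$. Apply Lemma A.1 with $P=P_k^*$ and $H=S^*-S$, and average over $k$. The two intersection terms average to at most $a\operatorname{rank}H$ and $b\operatorname{rank}H$. This proves the inequality for $\rho$.

The number $1-a-b$ is a positive integer multiple of $1/(M\ell\ell')$ for some $\ell\le m$ and $\ell'\le n$. Therefore $(1-a-b)q\ge m+n+1$. For $p_0=\lceil M(bq+n)\rceil$ we obtain
$$p_0<M(bq+n+1)\le M\big((1-a)q-m\big)\le(1-a)M(q-m). \tag{3}$$

*A solution exists at degree $p_0$.* Apply Lemma A.3 with $U_k=\operatorname{row}P_k^*$. For each $j$ there is $x_j$ of degree less than $p_0$ with $\mathcal T(z^{p_0}e_j+x_j)=0$. Use the vectors $z^{p_0}e_j+x_j$ as the columns of $X$. Then $P_k^*X\equiv0\pmod{(z-k)^q}$, so $X$ and $Y=S^*X$ solve (2).

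*Every solution at degree $p\le p_0$ gives $S^*$.* By (2), $Y-S^*X\equiv P_k^*X\pmod{(z-k)^q}$. So the first $q$ Taylor coefficients at $k$ of each column of $Y-S^*X$ lie in $\operatorname{col}P_k^*$. By Lemma A.2 and (3), each column is zero. Thus $Y=S^*X$, and the coefficient of $z^p$ in $Y$ is $S^*$.

The algorithm solves at most $Mq+1$ rational linear systems, each of polynomial size and bit length. It therefore runs in polynomial time. ∎

## B Proof of Theorem 6.2

### B.1 Basic Lemmas

Define
$$\psi(X)=X(I+X^\top X)^{-1},\qquad\mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
With $R=\mathcal D(X)$, block multiplication gives
$$\mathcal D(\psi(X))=R(I+R^2)^{-1}=\tfrac12\big[(R+\mathrm iI)^{-1}+(R-\mathrm iI)^{-1}\big]. \tag{4}$$
Both resolvents have norm at most one. By the resolvent identity, $\psi$ is $1$-Lipschitz in operator norm.

**Lemma B.1 (Contribution of one client).** *Let $\|H\|\le1$, let $P$ be arbitrary, and let $u,v$ be unit vectors. Put $Q_c=I-\Pi_{\operatorname{col}P}$ and $Q_r=I-\Pi_{\operatorname{row}P}$. Then*
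$$u^\top\psi(H+P)v\ge\tfrac18\big(\|Q_c(u+Hv)\|^2+\|Q_r(v+H^\top u)\|^2\big)-\tfrac12.$$

*Proof.* Let $R=\mathcal D(H+P)$, $K=\mathcal D(H)$, $Q=\operatorname{diag}(Q_c,Q_r)$ and $w=(u,v)$. Put
$$g=(I+R)w,\qquad y=\tfrac12Q(I+K)w.$$
Since $\mathcal D(P)Q=0$, we have $Ry=Ky$. It follows that
$$g^\top y=w^\top(I+K)y=2\|y\|^2,\qquad y^\top(I+R^2)y=\|y\|^2+\|Ky\|^2\le2\|y\|^2.$$
Using (4) and completing the square,
$$2+4u^\top\psi(H+P)v=g^\top(I+R^2)^{-1}g\ge2g^\top y-y^\top(I+R^2)y\ge2\|y\|^2.$$
Substituting the definition of $y$ proves the claim. ∎

**Lemma B.2 (Contraction).** *For $\|H\|\le1$ and $\tau>0$,*
$$\Big\|H-\frac1M\sum_k\psi(H+P_k^*/\tau)\Big\|\le\frac{1+\bar\lambda}2.$$

*Proof.* Fix unit vectors $u,v$ and let $h=u^\top Hv\in[-1,1]$. Both $\|u+Hv\|$ and $\|v+H^\top u\|$ are at least $1+h$. Averaging Lemma B.1 over the clients and using $\lambda(S^*)\le\bar\lambda$ gives
$$u^\top\Big(H-\frac1M\sum_k\psi(H+P_k^*/\tau)\Big)v\le h+\frac12-\frac{2-\bar\lambda}8(1+h)^2.$$
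The right side is nondecreasing on $[-1,1]$ and equals $(1+\bar\lambda)/2$ at $h=1$. ∎

### B.2 Proof

We show $\|S_t-S^*\|\le\tau_t$ by induction. It holds at $t=0$. Assume it at $t$, and put $H=(S^*-S_t)/\tau_t$ and $E_k=\widehat W_k-W_k$. Then
$$S^*-S_{t+1}=\tau_t\Big(H-\frac1M\sum_k\psi\big(H+(P_k^*+E_k)/\tau_t\big)\Big).$$
Removing the errors $E_k$ changes this matrix by at most $\eta$ in norm, because $\psi$ is $1$-Lipschitz. Lemma B.2 then gives
$$\|S_{t+1}-S^*\|\le\frac{1+\bar\lambda}2\tau_t+\eta=\tau_{t+1}.$$
Summing the recursion gives the bound on $\tau_t$.

Finally, $S_T$ and $\widehat W_k-S_T$ are within $\tau_T+\eta$ of $S^*$ and $P_k^*$, respectively. By Weyl's inequality, every zero singular value stays at or below the cutoff $\tau_T+\eta$. Every singular value larger than $2(\tau_T+\eta)$ stays above it. ∎

## C Proof of Theorem 6.3

### C.1 Basic Lemmas

Let $\Gamma$ be a graph on $\{1,\dots,d\}$ with maximum degree at most $\Delta$, where $\Delta\ge1$. Put $\nu=\nu(\Gamma)$ and $K=d^2$. For every ordered pair of adjacent vertices $i\sim j$, draw $x_{ij}$ independently and uniformly from $\{1/K,2/K,\dots,1\}$.

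Let $N_{ij}=x_{ij}/(2\Delta)$ for $i\sim j$, and $N_{ij}=0$ otherwise. All row and column sums of $N$ are at most $\frac12$, so $\|N\|\le\frac12$. A random client has the target
$$W=N(I+N)^{-1},\qquad\|W\|\le1.$$

For a matrix $S$, write $a_j=Se_j$ and $b_j=(I-S)e_j$. The matrix
$$F=(W-S)(I+N)=(I-S)N-S$$
has the same rank as $W-S$, and its $j$-th column is
$$-a_j+\sum_{i\sim j}N_{ij}b_i. \tag{5}$$
For a set $J$ of vertices, let $F_J$ be $F$ with column $j$ replaced by $b_j$ for each $j\in J$.

**Lemma C.1 (A cover gives an adapter).** *If $S$ is the diagonal indicator matrix of a vertex cover $C$, then $\operatorname{rank}(W-S)\le|C|$ for every draw of $N$.*

*Proof.* If $j\notin C$, then $a_j=0$. Every neighbor $i$ of $j$ lies in $C$ and has $b_i=0$. So column (5) is zero. ∎

**Lemma C.2 (An adapter gives an independent set).** *For every real matrix $S$ there is an independent set $J$ such that*
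$$\Pr\big[\,|\det F_J|\ge(256\Delta)^{-d}\,\big]\ge1-1/d-2^{-d}.$$

*Proof.* Expand $1=\det(a_1+b_1,\dots,a_d+b_d)$ into $2^d$ determinants. One of them has absolute value at least $2^{-d}$. Let $X$ be the set of positions where it uses $b_j$.

Choose a maximal matching in the subgraph induced by $X$, and let $\pi(j)$ be the partner of a matched vertex $j$. The set $J$ of unmatched vertices of $X$ is independent. Define
$$g_j=\begin{cases}-a_j,&j\notin X,\\ b_{\pi(j)},&j\in X\setminus J,\\ b_j,&j\in J.\end{cases}$$
Up to signs and order, these are the columns of the chosen determinant. So $Z_0=(g_1,\dots,g_d)$ has $|\det Z_0|\ge2^{-d}$.

Let $Z_j$ take its first $j$ columns from $F_J$ and the others from $Z_0$. We reveal the columns of $N$ in order. Suppose the first $j-1$ have been revealed and $\det Z_{j-1}\ne0$. Let $\varphi(v)$ be the determinant of $Z_{j-1}$ with column $j$ replaced by $v$, divided by $\det Z_{j-1}$. This linear functional is already determined, and $\varphi(g_j)=1$.

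We bound $T_j=2\Delta|\det Z_j/\det Z_{j-1}|$ from below by a variable $Y_j$. For $j\notin J$, formula (5) gives
$$T_j=\Big|-2\Delta\varphi(a_j)+\sum_{i\sim j}x_{ij}\varphi(b_i)\Big|.$$
There are three cases.

1. If $j\in J$, then $T_j=2\Delta$. Put $Y_j=1$.
2. Suppose $j\notin J$ and $|\varphi(b_i)|<1$ for all $i\sim j$. A matched vertex would have $\varphi(b_{\pi(j)})=1$, so $j\notin X$. Then $-\varphi(a_j)=1$ and $T_j\ge2\Delta-\Delta\ge1$. Put $Y_j=1$.
3. Otherwise, fix a neighbor $i$ with $|\varphi(b_i)|\ge1$, and condition on the other entries of column $j$. Then $T_j\ge|x_{ij}-\zeta|$ for a fixed real number $\zeta$. Put $Y_j=|x_{ij}-\zeta|$.

Call step $j$ *good* if $Y_j\ge1/(2K)$, and stop at the first step that is not good. At most one grid point is at distance less than $1/(2K)$ from $\zeta$. So, given the past, step $j$ fails to be good with probability at most $1/K$.

On either side of $\zeta$, the $l$-th nearest remaining grid point is at distance at least $(l-\frac12)/K$. In case 3, convexity of $t^{-1/2}$ therefore gives
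$$\mathbb E\big[Y_j^{-1/2}\mathbf 1_{\rm good}\mid\text{past}\big]\le\frac2K\sum_{l=1}^K\Big(\frac{l-1/2}K\Big)^{-1/2}\le2\int_0^1t^{-1/2}\,dt=4.$$
The bound $4$ also holds in cases 1 and 2.

All steps are good with probability at least $1-d/K=1-1/d$. By Markov's inequality, the probability that all steps are good and $\prod_jY_j<64^{-d}$ is at most $4^d/8^d=2^{-d}$. Outside these two failure events,
$$|\det F_J|=|\det Z_0|\prod_j\frac{T_j}{2\Delta}\ge2^{-d}64^{-d}(2\Delta)^{-d}=(256\Delta)^{-d}.\qquad∎$$

**Lemma C.3 (All adapters at once).** *Fix $\delta>0$, and draw $M=d^3$ independent clients. For large $d$, the following holds with probability at least $0.99$. For every real matrix $S$, at least $(1-\delta)M$ clients satisfy*
$$\sigma_{\nu-h+1}(W_k-S)\ge\tfrac23\big(768\Delta(1+\|S\|)\big)^{-d/h}\quad\text{for all }1\le h\le\nu. \tag{6}$$
*In particular, $\rho(S)\ge(1-\delta)\nu$ for every $S$.*

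*Proof.* We use two standard results.

- A family of sets defined by one polynomial inequality of degree $D$ with $v$ real parameters has VC dimension at most $2v\log_2(8eD)$ (Goldberg & Jerrum, 1995).
- For a family of VC dimension $V$ and $M$ independent samples, all empirical frequencies are within $O(\sqrt{V\log M/M})$ of their probabilities, with probability at least $0.99$ (Vapnik & Chervonenkis, 1971).

If $w$ is the indicator vector of $J$, then
$$F_J=F(I-\operatorname{diag}w)+(I-S)\operatorname{diag}w.$$
So the event $(\det F_J)^2\ge(256\Delta)^{-2d}$ is a polynomial inequality of degree at most $6d$ in $N$ and the $d^2+d$ parameters $(S,w)$. These events have VC dimension $O(d^2\log d)$. With $M=d^3$, the uniform deviation tends to zero. By Lemma C.2, every $S$ then has an independent set $J$ for which at least $(1-\delta)M$ clients satisfy the determinant bound.

Fix such a client and put $\beta=1+\|S\|$. We have $\|F_J\|\le\|F\|+\|I-S\|\le3\beta$, and hence
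$$(256\Delta)^{-d}\le|\det F_J|\le(3\beta)^d\,\sigma_{d-h+1}(F_J)^h.$$
Since $J$ is independent, $\operatorname{rank}(F-F_J)\le|J|\le d-\nu$. Therefore
$$\sigma_{\nu-h+1}(F)\ge\sigma_{d-h+1}(F_J)\ge(768\Delta\beta)^{-d/h}.$$
Now (6) follows from $\|I+N\|\le\frac32$. Taking $h=1$ shows that the client has $\operatorname{rank}(W_k-S)\ge\nu$. ∎

### C.2 Proof

**Part (a).** Average the inequality $\operatorname{rank}(W_k-W_l)\le\operatorname{rank}P_k^*+\operatorname{rank}P_l^*$ over $k$ and $l$. This gives the first claim.

For the second, fix $S$ of rank at most $r$. Write $W_k=S+P_k+E_k$, where $\operatorname{rank}P_k\le\tilde r$ and $\frac1M\sum_k\|E_k\|_F^2=\Phi_{\tilde r}(S)$. Then $\|W_l-S_l\|_F\le\|E_l\|_F$, and
$$W_k-S_l-(P_k-P_l)=(E_k-E_l)+(W_l-S_l).$$
The matrix $P_k-P_l$ has rank at most $2\tilde r$. The average of $\|E_k-E_l\|_F^2$ over $k,l$ is at most $2\Phi_{\tilde r}(S)$. By Minkowski's inequality, the average of $\Phi_{2\tilde r}(S_l)$ is at most $(1+\sqrt2)^2\Phi_{\tilde r}(S)\le6\Phi_{\tilde r}(S)$.

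**Part (b).** It suffices to treat small $\varepsilon$. Take a graph from Theorem 3.1 with $\delta=\varepsilon/20$. We may assume $d$ is large, by taking disjoint copies. Draw the clients of Lemma C.3 and set $\tilde r=\lfloor(\frac12+\delta)d\rfloor$. This takes polynomial time.

If $\nu\le(\frac12+\delta)d$, Lemma C.1 gives a YES instance.

Suppose $\nu\ge(1-\delta)d$ and the event of Lemma C.3 holds. Then every $S$ satisfies
$$\rho(S)\ge(1-2\delta)d>(1-8\delta)d\ge(2-\varepsilon)\tilde r.$$
Next take $h=\lceil\delta d\rceil$ in (6), so that $\nu-h+1\ge(1-2\delta)d$. At least $5\delta d$ indices $i$ satisfy $(2-\varepsilon)\tilde r<i\le\nu-h+1$. Hence
$$\Phi_{(2-\varepsilon)\tilde r}(S)\ge(1-\delta)\cdot5\delta d\cdot\tfrac49\big(768\Delta(1+\|S\|)\big)^{-2/\delta}\ge d\,(2+\|S\|)^{-c},$$
where $c$ depends only on $\varepsilon$. ∎

## D Proof of Theorem 6.4

We view matrices through their graphs, $\operatorname{gr}(W)=\{(x,Wx)\}$. For $n\times n$ matrices,
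$$\dim\big(\operatorname{gr}(W)\cap\operatorname{gr}(S)\big)=n-\operatorname{rank}(W-S).$$
The *score* of a subspace $V\subseteq\mathbb R^{2n}$ for an instance $W_1,\dots,W_M$ is
$$g(V)=\frac1M\sum_k\dim\big(V\cap\operatorname{gr}(W_k)\big)-\frac12\dim V.$$
For $\kappa>0$, call a subspace $V^*$ *$\kappa$-stable* if
$$g(V)\le g(V^*)+\kappa\,|\dim V-\dim V^*|$$
whenever $V\subseteq V^*$ or $V\supseteq V^*$.

The proof moves the graph of the solution in Lemma C.1 to a nearby stable subspace. It then makes a small change to the instance so that this subspace becomes a graph again.

### D.1 Basic Lemmas

**Lemma D.1 (Stability bounds the overlap).** *If $\operatorname{gr}(S)$ is $\kappa$-stable, then $\theta(S)\le1+2\kappa$.*

*Proof.* Put $P_k=W_k-S$, and let $L\subseteq\mathbb R^n$ have dimension $\ell$.

First take $V=\operatorname{gr}(S)+(0\oplus L)$, which has dimension $n+\ell$. Its intersection with $\operatorname{gr}(W_k)$ is isomorphic to $\{x:P_kx\in L\}$. This space has dimension $\dim\ker P_k+\dim(L\cap\operatorname{col}P_k)$. Stability gives
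$$\frac1M\sum_k\dim(L\cap\operatorname{col}P_k)-\frac\ell2\le\kappa\ell.$$

Next take $V=\{(x,Sx):x\in L^\perp\}$, which has dimension $n-\ell$. Its intersection with $\operatorname{gr}(W_k)$ is isomorphic to $(L+\operatorname{row}P_k)^\perp$. This space has dimension $\dim\ker P_k-\ell+\dim(L\cap\operatorname{row}P_k)$. Stability gives the same inequality for the row spaces. So each term of $\theta(S)$ is at most $\frac12+\kappa$. ∎

**Lemma D.2 (Turning a subspace into a graph).** *Let $V\subseteq\mathbb R^n\oplus\mathbb R^n$ have dimension $n$ and meet $\{x=0\}$ in dimension at most $t$. Let $R_1,R_2$ have sizes $n\times t$ and $t\times n$. The map $(x,y)\mapsto(x+R_1R_2y,y)$ sends $V$ to a graph whenever $(R_1,R_2)$ lies outside the zero set of a certain nonzero polynomial of degree at most $2n$.*

*Proof.* Let $\begin{bmatrix}X\\Y\end{bmatrix}$ be a basis matrix of $V$. The image is a graph exactly when $\det(X+R_1R_2Y)\ne0$. We show that this polynomial is not identically zero.

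The space $\ker X$ has dimension at most $t$, and $Y$ is injective on it. Let $Z$ be a complement of $\operatorname{col}X$. Choose $R$ with range $Z$ that maps $Y\ker X$ bijectively onto $Z$. Then $\operatorname{rank}R\le t$. If $(X+RY)v=0$, then $Xv=0$ and $RYv=0$, which forces $v=0$. ∎

### D.2 Proof

**The reduction.** It suffices to treat small $\varepsilon$. Put $\kappa=\varepsilon/2$ and $\delta=\varepsilon^2/200$. Take a graph from Theorem 3.1 with $d$ large, and draw $W_1,\dots,W_M$ as in Lemma C.3. Set
$$s=\lfloor(\tfrac12+\delta)d\rfloor,\qquad h=\lceil2\delta d/\kappa\rceil=\lceil\varepsilon d/50\rceil,\qquad n=d+h,\qquad\tilde r=s+2h.$$
The *trivial YES instance* consists of one zero matrix and the budget $1$. The reduction has three steps.

1. If $\rho(W_l)<(1-2\delta)d$ for some $l$, output the trivial YES instance.
2. Form the $2M$ padded matrices $W_{k,b}=W_k\oplus bI_h$, for $b\in\{0,1\}$.
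3. Draw $R_1\in\mathbb Z^{n\times2h}$ and $R_2\in\mathbb Z^{2h\times n}$ with independent uniform entries in $\{1,\dots,200n(2M+1)\}$, and let $R=R_1R_2$. Output $\tilde r$ and the matrices
$$W'_{k,b}=W_{k,b}(I+RW_{k,b})^{-1}.$$
If an inverse does not exist, output the trivial YES instance.

Let $\Lambda(x,y)=(x+Ry,y)$. Then $\operatorname{gr}(W'_{k,b})=\Lambda\operatorname{gr}(W_{k,b})$. By Lemma D.2 and the Schwartz–Zippel lemma, with probability at least $0.99$ the map $\Lambda$ sends any $2M+1$ fixed subspaces satisfying that lemma with $t=2h$ to graphs. In particular, all the inverses exist with this probability.

**Soundness.** Suppose $\nu\ge(1-\delta)d$. On the event of Lemma C.3, every $d\times d$ matrix has $\rho\ge(1-2\delta)d$, so step 1 does not stop the reduction.

The difference $W'_{k,b}-W_{k,b}=-W'_{k,b}RW_{k,b}$ has rank at most $2h$. So any $n\times n$ matrix $S$, with upper left $d\times d$ block $S_{11}$, satisfies
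$$\operatorname{rank}(W'_{k,b}-S)\ge\operatorname{rank}(W_k-S_{11})-2h.$$
Its mean client rank is at least $(1-2\delta)d-2h$. This exceeds $(2-\varepsilon)\tilde r$, because $\varepsilon d/2>4\delta d+6h$ for large $d$.

**Completeness.** Suppose $\nu\le s$. If step 1 stops the reduction, the output is a YES instance. Assume it does not. We construct $S^*$ in three stages.

*Stage 1: a nearby stable subspace.* Let $G_k=\operatorname{gr}(W_k)$, and let $g$ be the score of the original instance. Every subspace $V$ satisfies
$$\dim(V\cap G_k)+\dim(V\cap G_l)\le\dim V+\dim(G_k\cap G_l).$$
Since step 1 did not stop, the average of $\dim(G_k\cap G_l)$ over $k,l$ is at most $2\delta d$. Hence $g(V)\le\delta d$ for all $V$.

By Lemma C.1, there is a matrix $S_0$ of rank at most $s$ with $\operatorname{rank}(W_k-S_0)\le s$ for all $k$. Its graph $V_0$ has $g(V_0)\ge d-s-d/2\ge-\delta d$.

Consider the subspace metric $\operatorname{dist}(V,V')=\dim(V+V')-\dim(V\cap V')$. Let $V_1$ maximize $g(V)-\kappa\operatorname{dist}(V,V_0)$. A maximizer exists because this function takes finitely many values. Comparing $V_1$ with $V_0$ gives $\operatorname{dist}(V_1,V_0)\le2\delta d/\kappa\le h$, and so
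$$|\dim V_1-d|\le h,\qquad\dim(V_0\cap V_1)\ge d-h. \tag{7}$$
Maximality and the triangle inequality give
$$g(V)\le g(V_1)+\kappa\operatorname{dist}(V,V_1)\quad\text{for all }V. \tag{8}$$

*Stage 2: correcting the dimension.* Identify $\mathbb R^{2n}$ with $\mathbb R^{2d}\oplus\mathbb R^{2h}$. The padded graphs are $G_k\oplus E_b$, where $E_b=\operatorname{gr}(bI_h)$ and $E_0\oplus E_1=\mathbb R^{2h}$. By (7), we have $0\le n-\dim V_1\le2h$. Choose subspaces $L_b\subseteq E_b$ whose dimensions sum to $n-\dim V_1$, and set
$$V^*=V_1\oplus L_0\oplus L_1.$$
Then $\dim V^*=n$. If $g'$ is the score of the padded instance, then $g'(V^*)=g(V_1)$.

We claim that $V^*$ is $\kappa$-stable for $g'$. Given a subspace $V$, let $V'$ be its projection to $\mathbb R^{2d}$, and let $V''=V\cap\mathbb R^{2h}$. Then $\dim V=\dim V'+\dim V''$, and
$$\dim\big(V\cap(G_k\oplus E_b)\big)\le\dim(V'\cap G_k)+\dim(V''\cap E_b).$$
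Also $\dim(V''\cap E_0)+\dim(V''\cap E_1)\le\dim V''$. Averaging over $k$ and $b$ gives $g'(V)\le g(V')$.

If $V\subseteq V^*$, then $V'\subseteq V_1$ and $V''\subseteq L_0\oplus L_1$. If $V\supseteq V^*$, both inclusions are reversed. In either case $\operatorname{dist}(V',V_1)\le|\dim V-\dim V^*|$. The claim now follows from (8).

*Stage 3: returning to matrices.* The projection $(x,y)\mapsto x$ is injective on $V_0\cap V_1\subseteq V^*$. By (7), $V^*$ therefore meets $\{x=0\}$ in dimension at most $2h$. The subspace $V^*$ was chosen independently of $R$. So, with probability at least $0.99$, all the inverses exist and $\Lambda V^*=\operatorname{gr}(S^*)$ for some matrix $S^*$.

The invertible map $\Lambda$ preserves dimensions and intersections. Hence $\operatorname{gr}(S^*)$ is $\kappa$-stable for the output instance. Lemma D.1 gives $\theta(S^*)\le1+\varepsilon$.

By (7), the subspace $V_0\cap V_1\cap G_k$ has dimension at least $d-s-h$. It lies in $V^*\cap(G_k\oplus E_b)$, so
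$$\operatorname{rank}(W'_{k,b}-S^*)\le n-(d-s-h)=\tilde r.$$
Likewise, $V_0\cap V_1\cap\{y=0\}$ has dimension at least $d-s-h$ and is fixed by $\Lambda$. Thus $\operatorname{rank}S^*\le\tilde r$, and the output is a YES instance. ∎
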